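\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\Pa}[1]{\mathrm{Pa}(#1)}
\newcommand{\MMD}{\mathrm{MMD}_k^2}

\title{Approximating Functional Causal Models\\ with One-Input Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem for the \emph{Causal Generative Neural Networks} (CGNNs) of Goudet et al.: a distribution that factorizes along a directed acyclic graph is approximated, in Maximum Mean Discrepancy, by CGNNs on that graph. The proof has three steps. Firstly, each variable is replaced by a finite table with generic entries. Secondly, genericity makes each variable a step function of a single number, a multiple of the sum of its parents plus its noise. Thirdly, the jumps are smoothed. The argument needs no regularity of the distribution, no multivariate approximation theorem for networks, and no estimate of how errors grow along the graph. Finally, we give brief proofs of the companion results on uniform approximation and identifiability, and show that the continuity statement on which the original proof rests is false.
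\end{abstract}

\section{Introduction}

Generative neural networks turn independent noise into samples of a complicated distribution. In causal modeling the generator must also respect a graph: each variable is computed from its direct causes and its own noise. \citet{goudet2018} introduced such generators under the name CGNN, with one shallow network per variable. Their main theoretical result is that CGNNs approximate every distribution that factorizes along the graph and has a continuous positive density on a compact convex support.

The natural proof approximates each causal mechanism by a network. That network then receives slightly wrong inputs from its parents, so one must control how errors travel through the graph. This can be avoided. For example, let $B_1,B_2$ be independent fair bits, and suppose that $(B_1,B_2,B_1+B_2)$ is to be generated along the chain $1\to2\to3$. Node 3 needs $B_1$ but sees only node 2. For a small $\delta>0$, set
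\begin{align*}
Y_1&\leftarrow B_1,\\
Y_2&\leftarrow \delta Y_1+B_2,\\
Y_3&\leftarrow \psi(Y_2),
\end{align*}
where $\psi$ sends $0,\delta,1,1+\delta$ to $0,1,1,2$. The second variable has moved by at most $\delta$, but its value now identifies both bits, and the third variable is exact.

The same can be done at all nodes of any graph at once. After the noise has been rounded, a generic perturbation makes each variable identify all the noise upstream of it. As a result, mechanisms of the form
\begin{equation}\label{eq:form}
\hat X_i\leftarrow\hat\psi_i\Big(M\sum_{j\in\Pa{i}}\hat X_j+E_i\Big),
\end{equation}
with $M$ a constant and $\hat\psi_i$ a network with one input, approximate \emph{every} distribution that factorizes along the graph.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:soa} reviews earlier proofs. Section~\ref{sec:main} states four propositions, numbered like their counterparts in \citet{goudet2018}. The main theorem is Proposition~\ref{p3}, and its core is Proposition~\ref{p2}(i). Section~\ref{sec:disc} discusses the limits of the method. The proofs are in the Appendix.

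\section{Problem setting}\label{sec:setting}

Let $\G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$, numbered so that parents precede their children. A Functional Causal Model (FCM) on $\G$ is a system
\[
X_i\leftarrow f_i(X_{\Pa{i}},E_i),\qquad i=1,\dots,d,
\]
where $\Pa{i}$ is the set of parents of $i$, the mechanisms $f_i$ are real Borel functions, and $E=(E_1,\dots,E_d)$ is uniform on $[0,1]^d$.

\subsection{Notations}

\noindent\textbf{\em Output map}: solving the equations in order gives $X=z(E)$, with $z:[0,1]^d\to\R^d$.

\noindent\textbf{\em Ancestors}: $A_i=\{i\}\cup\bigcup_{j\in\Pa{i}}A_j$ consists of $i$ and its ancestors. In an FCM, $X_i$ is a Borel function of $E_{A_i}$.

\noindent\textbf{\em Continuous FCM}: each $f_i$ is continuous on the set $K_i=\{(z_{\Pa{i}}(e),e_i):e\in[0,1]^d\}$ of inputs it can receive. Then $z$ is continuous and each $K_i$ is compact.

\noindent\textbf{\em Factorization}: a distribution $P$ on $\R^d$ factorizes along $\G$ if $P(dx)=\prod_iP_i(dx_i\mid x_{\Pa{i}})$ for some probability kernels $P_i$. The distribution of an FCM on $\G$ does so.

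\noindent\textbf{\em Distance in probability}: $\rho(X,Y)=\Ex\min(1,\|X-Y\|)$.

\begin{definition}[\citealp{goudet2018}]
Fix a continuous activation $\sigma:\R\to\R$. A \emph{network} is a function $u\mapsto c_0+\sum_{l=1}^{n_h}c_l\,\sigma(w_l\cdot u+b_l)$. A \emph{CGNN} is an FCM whose mechanisms are networks.
\end{definition}

Adding terms with $c_l=0$ gives all mechanisms of a CGNN the same width $n_h$.

\subsection{Assumptions and Properties}

\noindent\textbf{\em Activation assumption (A)}: every continuous function $\R\to\R$ can be approximated uniformly on each compact interval by one-input networks.

We assume (A) throughout. For the ReLU activation used by \citet{goudet2018} it is just polygonal interpolation, since a polygonal function on $[t_0,t_m]$ with knots $t_l$ has the form $c+\sum_lc_l\max(0,t-t_l)$. In general, a continuous $\sigma$ satisfies (A) if and only if it is not a polynomial \citep{leshno1993}, so sigmoids are covered too. The assumption loses no generality: up to an affine change of variable, it is the case $d=1$ of the original uniform approximation statement.

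The next two notions are used only in Section~\ref{sec:ident}.

\noindent\textbf{\em Faithfulness}: $P$ is faithful to $\G$ if every conditional independence in $P$ corresponds to a d-separation in $\G$.

\noindent\textbf{\em Markov equivalence}: two DAGs are Markov equivalent if they have the same adjacencies and the same v-structures, that is, triples $a\to b\leftarrow c$ with $a,c$ non-adjacent.

\section{State of the art}\label{sec:soa}

\subsection{Approximating each mechanism}

\citet{goudet2018} first argue that the conditional quantile functions of $P$ are continuous up to the boundary of the support. They then apply the multivariate theorem of \citet{cybenko1989} at each node, choosing the accuracy at earlier nodes from a modulus of continuity of the later networks. The first step is the longest, and its conclusion is false (Example~\ref{ex:cone}). One can repair the argument by running the induction in probability, with the approximation theorem for measurable functions of \citet{hornik1989}. This keeps both the multivariate theorem and the nested accuracies.

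Later results also work mechanism by mechanism, and reach stronger conclusions under other regularity assumptions. \citet{tan2024} approximate the interventional distributions of bounded Lipschitz models. \citet{visentin2025} show that flows structured along $\G$ approximate, in a causal Wasserstein distance, compactly supported distributions with $C^1$ conditional distribution functions. Both use Lipschitz constants to carry errors through the graph.

\subsection{Encoding finite data}

\citet{xia2021} represent discrete causal models exactly by networks with step activations. \citet{zhang2017} fit a finite data set with a ReLU network by projecting it injectively on a line and interpolating. In their work on the hardness of conditional independence testing, \citet{shah2020} hide one rounded variable in the low-order digits of another. This is the device in our opening example, and it is the closest precedent for our argument.

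\subsection{Discussion}

Rounding alone does not reduce the theorem to the discrete case, because rounded variables need not factorize along $\G$. Our observation is that one generic perturbation does two jobs. It restores the factorization, by hiding information as Shah and Peters do. It also makes the plain sum of the parents an injective projection of the kind Zhang et al.\ use. The three analytic ingredients of the original proof (continuity of quantiles, multivariate network approximation, nested accuracies) then drop out of the proof of the main theorem.

We claim less for the companion results. The uniform statement still approximates each mechanism, with compactness in place of the nested accuracies. The identifiability proof is the collider rule of the PC algorithm \citep{spirtes2000}, applied to one explicit conditioning set.

\section{Causal Generative Neural Networks as approximators}\label{sec:main}

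This section represents distributions by FCMs, approximates FCMs by CGNNs, and then considers what the score reveals about the graph.

\subsection{Modeling distributions with measurable FCMs}

We only need the classical conditional quantile construction, which goes back to \citet{rosenblatt1952}.

\begin{prop}\label{p1}
Every distribution that factorizes along $\G$ is the distribution of an FCM on $\G$.
\end{prop}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Proposition 1 of \citet{goudet2018} asserts that the FCM can be taken continuous when $P$ has a continuous positive density on a compact convex support. A familiar body from convex analysis, the convex hull of a disc and a segment meeting its rim \citep[cf.][]{rockafellar1970}, shows otherwise.

\begin{example}\label{ex:cone}
Let $P$ be uniform on the cone $K\subset\R^3$ with base $\{x_1^2+x_2^2\le1,\ x_3=0\}$ and apex $(1,0,1)$. Like every distribution on $\R^3$, it factorizes along the complete DAG with order $1,2,3$. No FCM on this DAG with distribution $P$ has a continuous output map (Appendix~\ref{app:comp}). Hence none is continuous, and none can be approximated uniformly by CGNNs.
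\end{example}

\subsection{Representational power}

\begin{prop}\label{p2}
Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose that each $X_i$ is a real Borel function of $E_{A_i}$, as in any FCM on $\G$. Then some CGNN on $\G$ of the form \eqref{eq:form}, driven by the same noise $E$, satisfies $\rho(X,\hat X)<\epsilon$.
\item[(ii)] If $z$ is the output map of a continuous FCM on $\G$, then some CGNN on $\G$ has an output map $\hat z$ with $\|z(e)-\hat z(e)\|<\epsilon$ for all $e\in[0,1]^d$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:proofs} for (i) and Appendix~\ref{app:comp} for (ii).\end{proof}

Part (ii) is Proposition 2 of \citet{goudet2018}, since a bound for the whole vector also bounds its initial segments. It is not needed below.

A CGNN with distribution $\hat P$ is scored by the Maximum Mean Discrepancy \citep{gretton2007} for the kernel $k(x,y)=\exp(-\gamma\|x-y\|^2)$, $\gamma>0$. On infinite samples the score is
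\begin{equation}\label{eq:mmd}
\MMD(P,\hat P)=\iint k(x,y)\,(P-\hat P)(dx)\,(P-\hat P)(dy).
\end{equation}

\begin{prop}[Main theorem]\label{p3}
Let $P$ be any distribution on $\R^d$ that factorizes along $\G$. For every $\epsilon>0$, some CGNN on $\G$ has a distribution $\hat P$ with $\MMD(P,\hat P)<\epsilon$.
\end{prop}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Applying this along a sequence $\epsilon_t\to0$ gives the original statement. Here $P$ need not have a density, a bounded support or any moments.

\subsection{Identifiability up to Markov equivalence}\label{sec:ident}

\begin{prop}\label{p4}
Let $P$ be generated by a CGNN on $\G$ and be faithful to $\G$.
\begin{enumerate}
\item[(i)] The generating CGNN has score zero.
\item[(ii)] If a DAG $\Gh$ has the same adjacencies as $\G$ but is not Markov equivalent to it, then every CGNN on $\Gh$ has a positive score.
\end{enumerate}
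\end{prop}
\begin{proof}See Appendix~\ref{app:comp}.\end{proof}

These positive scores can have infimum zero. Indeed, by Proposition~\ref{p1} for the complete DAG, every distribution on $\R^d$ is that of a vector in which $X_i$ is a function of $E_1,\dots,E_i$. Proposition~\ref{p2}(i) applies to this vector with the chain $1\to\dots\to d$ as graph. By \eqref{eq:bound} below, CGNNs on a chain therefore approximate every distribution, including those faithful to $1\to2\leftarrow3$.

\section{Discussion and Perspectives}\label{sec:disc}

The approximation theorem for CGNNs reduces to two elementary facts: step functions are dense, and generic numbers have distinct subset sums.

Like the original theorem, ours concerns the generated variables. The networks in \eqref{eq:form} need not resemble the true mechanisms, and nothing is claimed about interventions. Their widths and weights may be very large. \citet{goudet2018} found experimentally that capacity must be limited to orient edges within a Markov equivalence class. Section~\ref{sec:ident} shows that some restriction is also needed for a positive margin between classes. It would be useful to quantify that margin for bounded widths and weights.

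\section{Appendix}

\subsection{Two facts on the Maximum Mean Discrepancy}\label{app:mmd}

Both facts are standard \citep[see][]{sriperumbudur2010}. With $\nu=\mathcal N(0,2\gamma I)$ we have $k(x,y)=\int\exp(\mathrm{i}w\cdot(x-y))\,\nu(dw)$. So, for $X\sim P$ and $\hat X\sim\hat P$ on one probability space, \eqref{eq:mmd} reads
\[
\MMD(P,\hat P)=\int\Big|\Ex\big[\exp(\mathrm{i}w\cdot X)-\exp(\mathrm{i}w\cdot\hat X)\big]\Big|^2\,\nu(dw).
\]
Firstly, the score vanishes exactly when the two characteristic functions agree, that is, when $P=\hat P$. Secondly, Jensen's inequality gives
\begin{equation}\label{eq:bound}
\MMD(P,\hat P)\le\Ex\big[2-2k(X,\hat X)\big]\le2\max(1,\gamma)\,\rho(X,\hat X).
\end{equation}

\subsection{Proof of the main theorem}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{p1}]
Let $F_i(t\mid u)=P_i((-\infty,t]\mid u)$. Put $f_i(u,e)=\min\{t:F_i(t\mid u)\ge e\}$ for $0<e<1$, and $f_i(u,e)=0$ otherwise. For $0<e<1$, we have $f_i(u,e)\le t$ if and only if $e\le F_i(t\mid u)$. Hence $f_i$ is Borel and $f_i(u,E_i)$ has distribution $P_i(\cdot\mid u)$. As $E_i$ is independent of $(X_1,\dots,X_{i-1})$, the FCM has distribution $P$.
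\end{proof}

We will use the usual rule for passing to the limit in a composition.

\begin{lemma}
Let $g,g^1,g^2,\dots$ be FCMs on $\G$ with output maps $z,z^1,z^2,\dots$, and let $e^n\to e$ in $[0,1]^d$. Suppose that, for each $i$, on some neighborhood of $(z_{\Pa{i}}(e),e_i)$ the mechanism $g_i$ is continuous and $g_i^n\to g_i$ uniformly. Then $z^n(e^n)\to z(e)$.
\end{lemma}

\begin{proof}
If the coordinates before $i$ converge, then the inputs $u^n=(z^n_{\Pa{i}}(e^n),e^n_i)$ tend to $u=(z_{\Pa{i}}(e),e_i)$, and so $g_i^n(u^n)=g_i(u^n)+o(1)\to g_i(u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}(i)]
\emph{Step 1: tables.} For an integer $N\ge1$, let $U_j=\lfloor NE_j\rfloor$, and discard the null event that some $NE_j$ is an integer. Grid step functions are dense in probability: truncate, approximate in $L^1$ by a continuous function, and sample it on any fine enough grid. So for large $N$ there are tables $T_i:\{0,\dots,N-1\}^{A_i}\to\R$ such that
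\[
Y_i=T_i(U_{A_i})\qquad\text{satisfies}\qquad\rho(X,Y)<\epsilon .
\]
Move each entry in turn slightly, out of the countable set of rational combinations of the previous entries. The strict inequality is kept, and the entries of all the tables together become linearly independent over $\mathbb Q$.

\emph{Step 2: decoding.} Let $S_i=\sum_{j\in\Pa{i}}Y_j$, which is $0$ if $i$ has no parent. By linear independence, the value of $S_i$ identifies the entries that were added. It thus identifies $U_{A_j}$ for every parent $j$, so the pair $(S_i,U_i)$ determines $U_{A_i}$, and hence $Y_i$.

Each $S_i$ takes finitely many values. Choose $M$ so that, for every $i$, distinct values of $MS_i$ are at least $1$ apart. The number $MS_i+E_i$ lies in the open interval
\[
\Big(MS_i+\frac{U_i}{N},\ MS_i+\frac{U_i+1}{N}\Big),
\]
and different pairs $(S_i,U_i)$ give disjoint intervals. Let $\psi_i$ equal the corresponding value of $Y_i$ on each of these intervals, and $0$ elsewhere. Then $Y$ is the output of the FCM
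\begin{equation}\label{eq:step}
Y_i=\psi_i\Big(M\sum_{j\in\Pa{i}}Y_j+E_i\Big),
\end{equation}
and each $\psi_i$ is constant near the point where it is evaluated.

\emph{Step 3: smoothing.} Make $\psi_i$ continuous by changing it only within $1/n$ of its finitely many discontinuities. By (A), some one-input network $\hat\psi_i^n$ is within $1/n$ of the result on $[-n,n]$. Then $\hat\psi_i^n\to\psi_i$ uniformly near every point at which $\psi_i$ is locally constant. Replacing $\psi_i$ by $\hat\psi_i^n$ in \eqref{eq:step} gives a CGNN, since a network composed with a linear form is a network. By the Lemma with $e^n=e$, its output $\hat X^n$ tends to $Y$ almost surely. Hence $\rho(X,\hat X^n)\to\rho(X,Y)<\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Take $X\sim P$ from Proposition~\ref{p1}, apply Proposition~\ref{p2}(i) with accuracy $\epsilon/(2\max(1,\gamma))$, and use \eqref{eq:bound}.
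\end{proof}

\subsection{Proofs of the companion results}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{p2}(ii)]
Extend each $f_i$ continuously from $K_i$ to the whole space (Tietze); this does not change $z$. We recall the standard reduction to one variable \citep[see][]{pinkus1999}. By Stone--Weierstrass, sums $\sum_lc_l\exp(w_l\cdot u)$ approximate $f_i$ uniformly on any ball, and by (A) we may replace $\exp$ with a one-input network. So there are networks $f_i^n\to f_i$ locally uniformly.

Let $z^n$ be the output map of this CGNN, and let $e^n$ maximize $\|z^n-z\|$ on the cube. Along a subsequence, $e^n\to e$. Then $z^n(e^n)\to z(e)$ by the Lemma, and $z(e^n)\to z(e)$ by continuity. So $\max\|z^n-z\|\to0$ along that subsequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p4}]
Part (i) is immediate from \eqref{eq:mmd}. For (ii), suppose that a CGNN on $\Gh$ has score zero. By Appendix~\ref{app:mmd}, its output $\hat X$ has distribution $P$. Take any path $a-b-c$ with $a,c$ non-adjacent, named so that $a$ precedes $c$ in a topological order of $\Gh$. Let $S$ be the set of parents of $c$ in $\Gh$. We show that in both graphs this path is a v-structure if and only if $b\notin S$.

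In $\Gh$, if $b\in S$ then $b\to c$. If $b\notin S$ then $c\to b$, and the order forces $a\to b$.

For $\G$, note that $\hat X_c$ is a function of $(\hat X_S,E_c)$ and that $E_c$ is independent of $(\hat X_a,\hat X_S)$. So $\hat X_a$ and $\hat X_c$ are independent given $\hat X_S$. By faithfulness, $S$ blocks the path $a-b-c$ in $\G$. This requires $b\notin S$ if the path is a v-structure, and $b\in S$ if it is not.

The two graphs are therefore Markov equivalent, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:cone}]
Suppose that $z$ is continuous. Its image is then the support $K$ of $P$. Take points $p_n\ne p=(1,0)$ on the unit circle with $p_n\to p$. Since $p_n$ is an extreme point of the disc, the only point of $K$ above it is $(p_n,0)$. Choose $v^n\in[0,1]^2$ with $(z_1,z_2)(v^n)=p_n$, and pass to a subsequence with $v^n\to v$. Then $(z_1,z_2)(v)=p$, and for every $t\in[0,1]$,
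\[
f_3(p,t)=z_3(v,t)=\lim_n z_3(v^n,t)=0 .
\]
So the apex $(p,1)\in K$ is not in the image of $z$, a contradiction.
\end{proof}

\end{document}
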